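# Strongly consistent model-structure selection by cross-validation: how many blocks are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A model structure can be assessed by cutting $N$ data points into $k$ blocks, estimating on one block at a time and checking on the others. This rule has been related to the generalized Akaike criterion with penalty factor $k$, whose borderline for strong consistency is $k=2\ln\ln N$. We find the borderline of the cross-validation rule itself.

We consider a finite class of smooth, identifiable structures whose best members all contain a smallest one. The true system need not belong to the class. We assume a polynomial-rate law of large numbers, a non-degenerate strong invariance principle for the gradient of the loss, and that $k=k_N$ increases to infinity more slowly than any power of $N$.

For a Brownian limit we obtain a necessary and sufficient integral test. The condition $\sum k_N^{3/2}2^{-k_N/2}/N<\infty$ is always sufficient, and it is necessary if some best structure has exactly one superfluous parameter. The Hannan–Quinn constant $2$ is then replaced by $2/\ln2$, whatever the noise colour or the modelling error. For a fractional Brownian limit we find the borderline to first order. It changes form as the Hurst index crosses $1/2$.

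## 1 INTRODUCTION AND REVIEW OF LITERATURE

Let $N$ data points from a stationary system be given, together with a finite class of model structures. Stoica, Eykhoff, Janssen and Söderström (1985) proposed two cross-validation rules for choosing a structure. In the second, the data are cut into $k$ consecutive blocks. Each block in turn serves for estimation, and the other $k-1$ serve for checking. For white residuals they showed that this rule is asymptotically equivalent to minimizing

$$\mathrm{GAIC}=\ln V(\hat\theta)+\frac{k}{N}\dim\theta, \tag{1.1}$$

where $V(\hat\theta)$ is the minimal mean squared residual.

The number of blocks thus plays the part of a penalty factor. Those authors recalled that $k=a\ln\ln N$, $a>2$, is the slowest consistent choice in (1.1), and regarded the equivalence as a guide to choosing $k$. They also expected their results to survive if sample moments converge more slowly than $1/\sqrt N$.

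This raises the following question. *How slowly may the number of blocks grow if, with probability one (wp 1), the rule is to make only finitely many mistakes?* The equivalence with (1.1) cannot answer it. The cross-validation penalty is random, and the mistakes occur at the rare values of $N$ where it lies far below its mean.

Table 1 lists the closest earlier work. For cross-validation it gives consistency in probability, or strong consistency once a separate penalty has been added. We know of no earlier sharp almost sure rate for this rule.

**TABLE 1** Review of the literature.

| Reference | Remarks |
|---|---|
| Hannan and Quinn (1979), Hannan (1980) | Borderline $2\ln\ln N$ for (1.1), with a correctly specified model |
| Nishii (1988), Sin and White (1996) | Consistency of penalized criteria under misspecification |
| Shao (1993), Zhang (1993), Yang (2007) | For nested parametric models, consistency in probability requires a vanishing estimation fraction |
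| Racine (2000), Zheng (2019) | Block schemes for dependent data, and a correction of the consistency argument |
| Rao and Wu (2005) | Strong consistency of cross-validation with an added penalty |
| Lei (2025) | Notes that reversed $k$-fold splitting with $k\to\infty$ gives the required fraction |

Two ideas used below are not ours. A $t$-statistic built from block estimates is asymptotically free of the long-run variance (see Ibragimov and Müller, 2010), and this is why a universal constant can exist. The derivation of an integral test from excursion probabilities and a second-moment bound follows Erdős (1942) and Pickands (1969). The excursion estimates themselves are proved here, since the dimension of our process grows and all its block boundaries move with $N$.

The paper is arranged as follows. Section 2 gives the assumptions. Section 3 reduces the problem to a Gaussian one. The integral test is proved in section 4, and other rates of convergence are treated in section 5. Section 6 compares the rule with (1.1), and section 7 concludes.

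## 2 PRELIMINARIES AND BASIC ASSUMPTIONS

A structure $M$ has a compact parameter set $\Theta$ and stationary residuals $\varepsilon(t,\theta)$, twice continuously differentiable in $\theta$. We allow $\dim\theta=0$. Put

$$V(\theta)=\frac1N\sum_{t=1}^N\varepsilon^2(t,\theta),\qquad \bar V(\theta)=E\varepsilon^2(t,\theta),$$

and let $\hat\theta$ minimize $V$. A subscript $\theta$ denotes differentiation.

Throughout, $k=k_N\ge2$ is an integer sequence such that

$$k_N\text{ is nondecreasing for large }N,\qquad k_N\to\infty,\qquad \ln k_N=o(\ln N). \tag{2.1}$$

Cut $\{1,\dots,N\}$ into consecutive blocks $I_1,\dots,I_k$, the first $k-1$ of length $[N/k]$. Let $\hat\theta_p$ minimize $\sum_{t\in I_p}\varepsilon^2(t,\theta)$. The exact criterion of Stoica et al. (1985) and their approximation of it are

$$C_{II}=\sum_{p=1}^k\sum_{t\notin I_p}\varepsilon^2(t,\hat\theta_p),\qquad C_2=V(\hat\theta)+\frac{2k}{N^2}\sum_{p=1}^k w_p^TV_{\theta\theta}^{-1}(\hat\theta)w_p,$$

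where $w_p=\sum_{t\in I_p}\varepsilon(t,\hat\theta)\varepsilon_\theta(t,\hat\theta)$. We treat both at once by writing

$$C=\frac{C_{II}}{(k-1)N},\quad\gamma=\frac{k+1}{k-1}\qquad\text{or}\qquad C=C_2,\quad\gamma=1 .$$

The rule selects a structure minimizing $C$ over a finite class. We assume the following.

**A1:** In each structure, $\bar V$ has a Lipschitz second derivative and a unique minimum point $\theta^*$. This point is interior, and $F=\frac12\bar V_{\theta\theta}(\theta^*)$ is positive definite.

**A2:** For some $\delta>0$ and each structure, $V-\bar V$ and its first two derivatives are $O(N^{-\delta})$ uniformly on $\Theta$, wp 1.

**A3:** Among the structures with the smallest value of $\bar V(\theta^*)$ there is one, $M_0$, contained in all the others. That is, each other such structure $M$ has $d\ge1$ more parameters, and $\varepsilon_M(t,\varphi(\theta))=\varepsilon_{M_0}(t,\theta)$ for a $C^2$ map $\varphi:\Theta_{M_0}\to\Theta_M$.

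We call these structures $M$ *redundant*, and suppose that there is at least one. The rule is *strongly consistent* if, wp 1, it selects $M_0$ for all large $N$.

Let $M$ be redundant. By A1, $\varphi(\theta_0^*)=\theta^*$ and $F_0=L^TFL$, where the index $0$ refers to $M_0$ and $L$ is the Jacobian of $\varphi$ at $\theta_0^*$. Hence

$$\Pi=F^{-1}-LF_0^{-1}L^T$$

is positive semidefinite, of rank $d$.

**A4:** There is $H\in(0,1)$ such that, for each redundant $M$ and possibly on a richer probability space,

$$-\sum_{t=1}^N\varepsilon(t,\theta^*)\varepsilon_\theta(t,\theta^*)=GX(N)+O(N^{H-\delta})\quad\text{wp 1}.$$

Here $X$ is a vector of independent standard fractional Brownian motions of index $H$, and the constant matrix $G$ satisfies $G^T\Pi G\ne0$.

Write the positive eigenvalues of $G^T\Pi G$ as $\kappa\lambda_1,\dots,\kappa\lambda_r$, where $1=\lambda_1\ge\dots\ge\lambda_r$ and $r\le d$. Put

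$$\nu=\#\{i:\lambda_i=1\},\qquad \Delta=\prod_{i=1}^r(1+\lambda_i).$$

**Remark 2.1:** The usual case is $H=1/2$, and $GG^T$ is then the long-run covariance of $\varepsilon\varepsilon_\theta$. For instance, let the data and residuals come from smooth, uniformly exponentially stable linear filters driven by i.i.d. noise with a finite moment of order greater than four. Then A2 holds by standard second-moment bounds. If the long-run covariance is nonsingular, A4 holds by the strong approximation of Liu and Lin (2009). The residuals need not be white. ●

**Remark 2.2:** Every $H$ occurs. Let $y(t)=X(t)-X(t-1)$ with $X$ scalar, and compare $\varepsilon_{M_0}=y(t)$ with $\varepsilon_M=y(t)-\theta$, $|\theta|\le1$. Then A1–A4 hold with $r=d=1$. ●

Below, $b$ and $c$ are positive constants that may change from line to line. Like the constants in $\lesssim$ and $\asymp$, they do not depend on $k$. Estimates in $k$ are meant for large $k$.

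## 3 ASYMPTOTIC EQUIVALENCE WITH A GAUSSIAN QUADRATIC FORM

For a scalar fractional Brownian motion $X$ and real $t>0$, define $z(t)\in\mathbb R^k$ by

$$z_p(t)=\sqrt k\,t^{-H}\big[X(pt/k)-X((p-1)t/k)\big].$$

With $\iota=k^{-1/2}(1,\dots,1)^T$, put

$$Y=\iota^Tz=t^{-H}X(t),\qquad R^2=|z|^2-Y^2,\qquad A=(1+\gamma)\iota\iota^T-\gamma I .$$

Then $z^TAz=Y^2-\gamma R^2$ and $\|A\|\le3$. From $r$ independent copies of $X$, form

$$S=\sum_i\lambda_iY_i^2,\qquad T=\sum_i\lambda_iR_i^2,\qquad Q_k(t)=S(t)-\gamma T(t). \tag{3.1}$$

By self-similarity, $Q_k(e^s)$ is stationary in $s$.

**Theorem 3.1** Let A1–A4 and (2.1) hold. Then, wp 1, $C\to\bar V(\theta^*)$ in every structure. For each redundant $M$, wp 1,

$$\sup_{N\le t<N+1}\Big|\kappa^{-1}N^{2-2H}\big[C(M_0)-C(M)\big]-Q_{k_N}(t)\Big|\to0. \tag{3.2}$$

**Proof:** A block sum is a difference of two partial sums, and $k=N^{o(1)}$. So A2 holds, with a smaller $\delta$ and uniformly in $p$, for averages over $I_p$ and over its complement. Consequently $\hat\theta\to\theta^*$, $\max_p|\hat\theta_p-\theta^*|\to0$ and $\max_p|w_p|k/N\to0$. This gives the first assertion.

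Now let $M$ be redundant. Let $g_p$ and $g$ be the averages of $-\varepsilon\varepsilon_\theta$ at $\theta^*$ over $I_p$ and over all the data. Let $\eta>0$ denote a constant that may decrease from line to line.

By Gaussian tail bounds and the Borel–Cantelli lemma, $|X(s)-X(s')|\le N^{o(1)}(1+|s-s'|)^H$ for $s,s'\le N+1$, wp 1. The block boundaries differ from $pt/k$ by at most $k+1$. Thus A4 gives, uniformly in $p$ and in $t\in[N,N+1)$,

$$g_p=N^{H-1}\big[\sqrt k\,Gz_p(t)+O(N^{-\eta})\big],\qquad g=\frac1k\sum_pg_p+O(N^{H-1-\eta}). \tag{3.3}$$

Here $z_p$ has one entry for each component of $X$. In particular $g_p=O(N^{H-1+o(1)})$.

The gradient of the block loss vanishes at $\hat\theta_p$, so $(F+o(1))(\hat\theta_p-\theta^*)=g_p$, and similarly for $\hat\theta$. All estimates therefore lie within $N^{H-1+o(1)}$ of $\theta^*$. By A1 and A2, all averaged second derivatives equal $2F+O(N^{-\eta})$ in that ball. Hence, with errors $O(N^{H-1-\eta})$,

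$$\hat\theta_p-\theta^*=F^{-1}g_p,\qquad\hat\theta-\theta^*=F^{-1}g,\qquad (k/N)w_p=g-g_p .$$

Write $\|x\|^2=x^TF^{-1}x$, and let $\approx$ mean equality up to $O(N^{2H-2-\eta})$. Taylor's formula gives

$$V(\hat\theta)\approx V(\theta^*)-\|g\|^2, \tag{3.4}$$

$$\frac1N\sum_{s\notin I_p}\big[\varepsilon^2(s,\hat\theta_p)-\varepsilon^2(s,\theta^*)\big]\approx\Big(1+\frac1k\Big)\|g_p\|^2-2g^TF^{-1}g_p .$$

Summing over $p$, we find for both criteria that

$$C\approx V(\theta^*)-\|g\|^2+\frac\gamma k\sum_p\|g_p-g\|^2 .$$

The same argument applies to $M_0$, with $L^Tg_p$, $L^Tg$ and $F_0$, and with the same $V(\theta^*)$. Therefore

$$C(M_0)-C(M)\approx g^T\Pi g-\frac\gamma k\sum_p(g_p-g)^T\Pi(g_p-g).$$

Insert (3.3), and rotate $X$ so that $G^T\Pi G$ is diagonal. This gives (3.2). ●

Thus only redundant structures can cause infinitely many mistakes. The next lemma turns probability estimates into almost sure statements. Let $\mathcal G_k=\{e^{j/k^2}:j=0,\dots,k^3\}$.

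**Lemma 3.2** Let A1–A4 and (2.1) hold, and let $M$ be redundant. Let $f(k)\ge e^{-k^2}$ for large $k$, with $\sum kf(k)<\infty$.

(a) Suppose that $\Pr\{\sup_{1\le t\le e}Q_k(t)\ge-1\}\lesssim f(k)$ and $\sum f(k_N)/N<\infty$. Then $C(M)>C(M_0)$ for all large $N$, wp 1.

(b) Suppose that $\Pr\{\max_{\mathcal G_k}Q_k\ge3\}\gtrsim kf(k)$ and $\sum f(k_N)/N=\infty$. Then $C(M)<C(M_0)$ infinitely often, wp 1.

**Proof:** For large $k$, the set $\{t:k_{[t]}=k\}$ is an interval, possibly empty. Let $l_k$ be its length on the logarithmic scale. The series $\sum f(k_N)/N$ and $\sum l_kf(k)$ converge together.

In case (a), the probability that $Q_k\ge-1$ somewhere in this interval is $\lesssim(l_k+1)f(k)$. The Borel–Cantelli lemma and (3.2) finish the proof.

In case (b), place in the interval $n_k=\min([l_k/3k],[e^{k^2}])$ disjoint windows of the form $[\tau e^{-k},\tau e^{2k})$. Then $\sum n_kkf(k)=\infty$. Indeed, either infinitely many terms exceed $1$, or eventually $n_kk\ge l_k/3-k$.

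Represent each component of $X$ as

$$X(s)=c_H\int_0^\infty\omega^{-H-1/2}\big[(1-\cos\omega s)\,dW_1(\omega)+\sin\omega s\,dW_2(\omega)\big],$$

with independent Brownian motions $W_1,W_2$. For a given window, define $X^\circ$ and $Q_k^\circ$ by keeping only those $\omega$ for which $1/\omega$ lies in the window. Different windows then give independent processes. For $t\in\tau\mathcal G_k$ and $s\le t$,

$$\operatorname{var}[X(s)-X^\circ(s)]\lesssim t^2(\tau e^{2k})^{2H-2}+(\tau e^{-k})^{2H}\lesssim t^{2H}e^{-ck}.$$

Only $O(k^4)$ values $t^{-H}X(pt/k)$ enter $Q_k$ on $\tau\mathcal G_k$. Outside an event of probability at most $e^{-k^3}$, all of them are bounded by $k^2$ in modulus. Outside the same event, they change by at most $k^2e^{-ck}$ when $X$ is replaced by $X^\circ$. Then $|Q_k-Q_k^\circ|\le1$ on $\tau\mathcal G_k$.

The events $\{\max_{\tau\mathcal G_k}Q_k^\circ\ge2\}$ are therefore independent, with probabilities at least $ckf(k)-e^{-k^3}$. Since $\sum n_ke^{-k^3}<\infty$, infinitely many of them occur, while only finitely many exceptional events occur. So $Q_{k_{[t]}}(t)\ge1$ for arbitrarily large $t$, and (3.2) applies. ●

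## 4 AN INTEGRAL TEST FOR THE NUMBER OF BLOCKS

**Theorem 4.1** Let A1–A4 hold with $H=1/2$, let (2.1) hold, and let $M$ be redundant. If

$$\boxed{\ \sum_N\frac1N\,k_N^{1+\nu/2}\,\Delta^{-k_N/2}<\infty\ } \tag{4.1}$$

then $C(M)>C(M_0)$ for all large $N$, wp 1. Otherwise $C(M)<C(M_0)$ infinitely often, wp 1. The rule is thus strongly consistent if and only if (4.1) holds for every redundant $M$.

**Proof:** Put $\pi_k=k^{\nu/2-1}\Delta^{-k/2}$. We show that an excursion of $Q_k$ has probability of order $\pi_k$ and lasts for a logarithmic time of order $k^{-2}$.

*Step 1: one time instant.* For fixed $t$, the vector $z$ is standard normal. So $S$ and $T$ are independent, and each $R_i^2$ is $\chi^2_{k-1}$. Let $h(x)=(1+x)^{\nu/2-1}e^{-x/2}$. For $x,y\ge0$,

$$\Pr\{S\ge x\}\gtrsim h(x),\qquad\Pr\{S\ge x-y\}\lesssim(1+y)^{1/2}e^{y/2}h(x). \tag{4.2}$$

For a $\chi^2_\nu$ variable these bounds follow from its tail being $\asymp h$. The remaining terms of $S$ have a finite exponential moment of some order greater than $1/2$. Conditioning on them gives (4.2).

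Next let $\beta=1+O(1/k)$. Absorbing $e^{-\beta T/2}$ into the Gaussian density gives

$$Eh(\beta T)=\prod_i(1+\beta\lambda_i)^{-(k-1)/2}\;E(1+\beta\tilde T)^{\nu/2-1}\asymp\pi_k, \tag{4.3}$$

where $\tilde T=\sum_i\lambda_iR_i^2/(1+\beta\lambda_i)$. From (4.2) and (4.3),

$$\Pr\{Q_k(1)\ge3\}\asymp\pi_k. \tag{4.4}$$

*Step 2: a short interval.* We claim that

$$\Pr\Big\{\sup_{1-k^{-2}\le u\le1}Q_k(u)\ge-1\Big\}\lesssim\pi_k. \tag{4.5}$$

Consider one component. Put $z=z(1)$ and $B(s)=\sqrt kX(s/k)$, so that $\sqrt u\,z_p(u)=B(pu)-B((p-1)u)$. Take a standard normal vector $\zeta$ independent of $B$. The processes

$$W_p(x)=B(p)-B(p-x)-xz_p+x\zeta_p,\qquad0\le x\le1,$$

are independent Brownian motions, and they are independent of $z$.

Let $s=1-u\le k^{-2}$. Define vectors $W=(W_p(ps))_p$ and $y=(ps(z_p-\zeta_p))_p$. Then

$$\sqrt u\,z(u)=z-D(W+y),$$

where $D$ is the first-difference matrix, $\|D\|\le2$, and $|y|\le(|z|+|\zeta|)/k$. Hence

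$$u\,z(u)^TAz(u)-z^TAz\le-2z^TADW+b|W|^2+b(|z|^2+|\zeta|^2)/k .$$

Let $U$ be the supremum over $u$ of the left side. Given $z$, the first term on the right is a Brownian motion in $s$, with final variance at most $b|z|^2/k$. Also, $\sup|W|^2$ is bounded by $1/k$ times a sum of $k$ independent copies of the squared maximum modulus of a Brownian motion on $[0,1]$. The reflection principle and Hölder's inequality now give

$$E[e^U\mid z]\lesssim e^{b|z|^2/k}.$$

The components are independent and $\lambda_i\le1$. By Jensen's inequality, the conditional mean of $\exp\sum\lambda_iU_i$ is therefore $\lesssim e^{b(S+T)/k}$, where $S$ and $T$ are taken at time $1$.

If $Q_k(u)\ge-1$, then $uQ_k(u)\ge-1$, and so $Q_k(1)+\sum\lambda_iU_i\ge-1$. By Markov's inequality, the conditional probability of the event in (4.5) is

$$\lesssim\min\big(1,e^{(1+b/k)S-(\gamma-b/k)T}\big)\le\min\big(1,e^{S-\beta T}\big),\qquad\beta=\frac{\gamma-b/k}{1+b/k}.$$

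By (4.2),

$$E\min(1,e^{S-x})=\int_0^\infty e^{-y}\Pr\{S\ge x-y\}\,dy\lesssim h(x).$$

Putting $x=\beta T$ and using (4.3) proves (4.5).

*Step 3: two time instants.* We claim that, for $0<u<1$,

$$\Pr\{Q_k(1)\ge0,\ Q_k(u)\ge0\}\lesssim\pi_k\exp\big[-c\min(k^2(1-u),k)\big]. \tag{4.6}$$

Let a prime denote time $u$. We have $Y_i'=\sqrt u\,Y_i+\sqrt{1-u}\,\xi_i$ with $\xi_i$ standard normal. The triple $(R_i,R_i',\xi_i)$ is unchanged when a linear function is added to $B_i$, so it is independent of $Y_i$. By Cauchy's inequality, $S'\le S+\Xi$, where $\Xi=\sum\lambda_i\xi_i^2$. The event in (4.6) therefore implies

$$S\ge\max(T,T'-\Xi).$$

This maximum lies between $T$ and $T+T'$, and it is at least $(T+T'-\Xi)/2$. By (4.2), the probability in (4.6) is

$$\lesssim E\big[\Omega\,e^{-(T+T'-\Xi)/4}\big], \tag{4.7}$$

where $\Omega=(1+T)^{-1/2}$ if $\nu=1$, and $\Omega=(1+T+T')^{\nu/2-1}$ otherwise.

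In $L^2[0,k]$, let $P_0$ project onto the span of the indicators of $[p-1,p]$, $p\le k$. Let $P_0'$ do the same for the cells $[(p-1)u,pu]$. Let $P$ and $P'$ project onto the zero-mean functions in these two spans. Then $R_i$ and $R_i'$ are the norms of the projections of $dB_i$ by $P$ and $P'$, and $\xi_i=\int v\,dB_i$ for a unit vector $v$.

Work in the finite-dimensional space spanned by $v$ and the ranges of $P$ and $P'$. The exponential in (4.7) changes the inverse covariance of component $i$ from $I$ to

$$J_i=I+\tfrac12\lambda_i(P+P'-vv^T),\qquad\tfrac12I\le J_i\le2I .$$

By these bounds, $\Omega$ has mean $\lesssim k^{\nu/2-1}$ under the new Gaussian law. So (4.7) is $\lesssim k^{\nu/2-1}\prod_i(\det J_i)^{-1/2}$.

The term in $vv^T$ reduces the determinant by at most a factor $2$. On $I\le J\le2I$, the second derivative of $\ln\det J$ in a symmetric direction $Z$ is at most $-\|Z\|_F^2/4$, where $\|\cdot\|_F$ is the Frobenius norm. Apply this at the midpoint of $I+\lambda_iP$ and $I+\lambda_iP'$:

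$$\ln\det J_i\ge(k-1)\ln(1+\lambda_i)+\frac{\lambda_i^2}{32}\|P-P'\|_F^2-\ln2 .$$

Further, $\|P-P'\|_F\ge\|P_0-P_0'\|_F-2$ and $\|P_0-P_0'\|_F^2=2(k-\operatorname{tr}P_0P_0')$. To prove (4.6) it remains to show, with $s=1-u$, that

$$k-\operatorname{tr}P_0P_0'\ge c\min(k^2s,k). \tag{4.8}$$

If $u\le1/2$, at least $[k/2]$ unit cells lie beyond $ku$, and (4.8) follows.

Let $u>1/2$, and let $\langle x\rangle$ be the distance from $x$ to the nearest integer. The cell $[(p-1)u,pu]$ overlaps any unit cell in a length at most $1-\langle ps\rangle$. The image under $P_0$ of its normalized indicator has squared norm at most the largest such overlap. So the left side of (4.8) is at least $\sum_{p\le k}\langle ps\rangle$.

If $ks\le1/2$, this sum is at least $k^2s/2$. Otherwise take $j=\lceil1/(8s)\rceil$, so that $j\le k/2$ and $\langle js\rangle\ge1/8$. Summing $\langle ps\rangle+\langle(p+j)s\rangle\ge1/8$ over $p\le k-j$ shows that the sum is at least $k/32$. This proves (4.8).

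*Step 4: conclusion.* Take $f(k)=k^2\pi_k$ in Lemma 3.2. The interval $[1,e]$ is covered by $O(k^2)$ dilates of the interval in (4.5). This gives the probability bound in (a).

For (b), let $n$ be the number of points of $\mathcal G_k$ at which $Q_k\ge3$. By (4.4), $En\asymp k^3\pi_k$. By (4.6),

$$En^2\lesssim k^3\pi_k\sum_{j=0}^{k^3}e^{-c\min(j,k)}\lesssim k^3\pi_k .$$

Hence $\Pr\{n\ge1\}\ge(En)^2/En^2\gtrsim kf(k)$. Lemma 3.2 now gives the theorem. ●

The test contains $\nu$ and $\Delta$, which the user does not know. The worst case, however, does not depend on the system.

**Corollary 4.2** Under the assumptions of Theorem 4.1, the rule is strongly consistent if

$$\boxed{\ \sum_N\frac1N\,k_N^{3/2}\,2^{-k_N/2}<\infty\ } \tag{4.9}$$

If some redundant structure has $d=1$, then (4.9) is also necessary. In that case:

(i) $k_N=\lceil a\ln\ln N\rceil$ gives strong consistency if and only if $a>2/\ln2=2.885\ldots$;

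(ii) $k_N=\lceil2\log_2\ln N+a\log_2\ln\ln N\rceil$ gives strong consistency if and only if $a>5$.

**Proof:** If $r=1$, then $\nu=1$ and $\Delta=2$, so (4.1) is (4.9). This covers $d=1$. If $r>1$, then $\Delta>2$, and (4.9) implies (4.1).

The terms of (4.9) are of order $N^{-1}(\ln\ln N)^{3/2}(\ln N)^{-(a\ln2)/2}$ in case (i). They are of order $(N\ln N)^{-1}(\ln\ln N)^{(3-a)/2}$ in case (ii). ●

## 5 OTHER RATES OF CONVERGENCE

We now let $H\ne1/2$, so that the averaged gradient tends to zero at the rate $N^{H-1}$. For $H>1/2$, let $\mathcal K$ be the bounded positive operator on $L^2[0,1]$ with kernel $H(2H-1)|s-t|^{2H-2}$. Let $\mu_H$ be the positive root of

$$\big(1,\ \mathcal K(\mu+\mathcal K)^{-1}1\big)_{L^2}=\tfrac12 . \tag{5.1}$$

The left side is strictly decreasing in $\mu$, so there is at most one root. Its existence is shown below. Define

$$\rho(k)=\begin{cases}r\,(1-2H)\,k\ln k,&H<1/2,\\[2pt] \mu_H^{-1}\big(\sum_i\lambda_i\big)\,k^{2-2H},&H>1/2.\end{cases}$$

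**Theorem 5.1** Let A1–A4 hold with $H\ne1/2$, let (2.1) hold, and let $M$ be redundant. Put

$$\ell=\liminf_{N\to\infty}\frac{\rho(k_N)}{\ln\ln N}.$$

If $\ell>2$, then $C(M)>C(M_0)$ for all large $N$, wp 1. If $\ell<2$, then $C(M)<C(M_0)$ infinitely often, wp 1.

**Proof:** The main task is to show that, for each fixed $a$,

$$-2\ln\Pr\{Q_k(1)\ge a\}\sim\rho(k). \tag{5.2}$$

*Step 1: diagonalization.* The covariance of $z(1)$ is $K=k^{1-2H}\Gamma$, where $\Gamma$ is the covariance matrix of $k$ successive values of unit-variance fractional Gaussian noise. Note that $\iota^TK\iota=1$. Like $A$, the matrix $K^{1/2}AK^{1/2}$ has one positive eigenvalue $\mu$ and $k-1$ negative eigenvalues $-\beta_j$. Since $\mu=\max_x x^TAx/x^TK^{-1}x$ and $A\le\iota\iota^T$,

$$(\iota^TK^{-1}\iota)^{-1}\le\mu\le1 .$$

Identify $x\in\mathbb R^k$ isometrically with the step function $\psi$ equal to $\sqrt k\,x_p$ on the $p$th cell of $[0,1]$. Then $\iota^Tx=\int\psi$ and $x^TKx=c\int|\hat\psi|^2|\omega|^{1-2H}d\omega$. Choose a smooth $\chi$ of compact support, equal to $1$ on $[0,1]$. Parseval's and Cauchy's inequalities give

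$$(\iota^Tx)^2=\Big(\int\psi\chi\Big)^2\lesssim x^TKx\int|\hat\chi|^2|\omega|^{2H-1}d\omega .$$

The last integral is finite. So $\iota^TK^{-1}\iota\lesssim1$, and $\mu\ge c$.

In law, $Q_k(1)=\sum_i\lambda_i(\mu\xi_{i0}^2-\sum_j\beta_j\xi_{ij}^2)$, with independent standard normal $\xi_{ij}$. Put

$$\Lambda=\sum_{i,j}\ln(1+\lambda_i\beta_j/\mu).$$

For fixed $0<\eta<1$,

$$e^{-(1+\eta)\Lambda/2}\lesssim\Pr\{Q_k(1)\ge a\}\lesssim e^{-(1-\eta)\Lambda/2}.$$

The upper bound is Chernoff's inequality with parameter $(1-\eta)/2\mu$. For the lower bound, drop the positive terms other than $\mu\xi_{10}^2$ and use $\Pr\{\xi_{10}^2\ge x\}\gtrsim e^{-(1+\eta)x/2}$ for $x\ge0$. In both bounds, the concavity of $\ln(1+x)$ moves the factor $1\pm\eta$ outside the logarithm.

It remains to prove that $\Lambda\sim\rho(k)$. Taking traces gives

$$\sum_j\beta_j=\gamma k^{2-2H}+\mu-1-\gamma\sim k^{2-2H}. \tag{5.3}$$

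*Step 2: the case $H<1/2$.* Jensen's inequality and (5.3) give $\Lambda\le\rho(k)+O(k)$. In the other direction,

$$\mu\prod_j\beta_j=\gamma^{k-1}k^{(1-2H)k}\det\Gamma .$$

The logarithm of the spectral density of fractional Gaussian noise is integrable. Its one-step prediction variance is therefore positive, and $\det\Gamma\ge c^k$. Hence $\Lambda\ge\sum_{i,j}\ln(\lambda_i\beta_j)\ge\rho(k)-O(k)$.

*Step 3: the case $H>1/2$.* Here

$$\sum_j\beta_j^2\le\gamma^2\operatorname{tr}K^2\lesssim k^{3-4H}\sum_{l\le k}l^{4H-4}=o(k^{2-2H}).$$

With (5.3) this gives $\Lambda\sim\mu^{-1}(\sum\lambda_i)k^{2-2H}$.

The eigenvalue equation $KAx=\mu x$ reads $(\mu+\gamma K)x=(1+\gamma)(\iota^Tx)K\iota$. It implies

$$(1+\gamma)\,\iota^TK(\mu+\gamma K)^{-1}\iota=1 .$$

Under the identification in Step 1, $\iota$ is the function $1$ and $K$ is the compression of $\mathcal K$ to step functions. These compressions converge strongly to $\mathcal K$, while $\gamma\to1$ and $c\le\mu\le1$. So every limit point of $\mu$ solves (5.1). Thus $\mu\to\mu_H$, and (5.2) is proved.

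*Step 4: conclusion.* By Fernique's theorem, the Hölder seminorm of order $H/2$ of $X$ on $[0,e]$ exceeds $k^2$ with probability $\lesssim e^{-ck^4}$. Outside that event,

$$|Q_k(t)-Q_k(t')|\lesssim k^6|t-t'|^{H/2},\qquad t,t'\in[1,e].$$

A grid of mesh $k^{-14/H}$ therefore gives

$$\Pr\Big\{\sup_{[1,e]}Q_k\ge-1\Big\}\lesssim k^{14/H}\Pr\{Q_k(1)\ge-2\}+e^{-ck^4}.$$

If $\ell>2$, choose $\eta>0$ with $(1-\eta)\ell>2$. By (5.2), Lemma 3.2(a) applies with $f=e^{-(1-\eta)\rho/2}$.

If $\ell<2$, choose $\eta>0$ with $(1+\eta)\ell<2$, and take $f=e^{-(1+\eta)\rho/2}$. By (5.2), $\Pr\{Q_k(1)\ge3\}\ge kf(k)$. By monotonicity, $\sum_{n\le N}f(k_n)/n\gtrsim f(k_N)\ln N$, which is unbounded. So Lemma 3.2(b) applies. ●

To first order, Theorems 4.1 and 5.1 give the following borderlines.

| Memory | Borderline number of blocks |
|---|---|
| $H<1/2$ | $\dfrac{2}{r(1-2H)}\,\dfrac{\ln\ln N}{\ln\ln\ln N}$ |
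| $H=1/2$ | $\dfrac{2}{\ln\Delta}\,\ln\ln N$ |
| $H>1/2$ | $\Big(\dfrac{2\mu_H}{\sum_i\lambda_i}\,\ln\ln N\Big)^{1/(2-2H)}$ |

The normalized matrix $G^T\Pi G/\kappa$ thus enters through a rank, a determinant and a trace, respectively. We can also say exactly which sequences work when nothing is known about $H$.

**Corollary 5.2** Let (2.1) hold. The rule is strongly consistent for every system and class satisfying A1–A4, whatever $H$, if and only if

$$\ln k_N/\ln\ln\ln N\to\infty .$$

In particular, $k_N=\lceil\ln N\rceil$ has this property.

**Proof:** Under this condition, $k_N$ eventually exceeds every fixed power of $\ln\ln N$. Then (4.9) holds, and $\ell=\infty$ for every $H\ne1/2$.

If the condition fails, then $k_N\le(\ln\ln N)^b$ infinitely often, for some $b$. In Remark 2.2 take $H>1/2$ with $(2-2H)b<1$. Then $\ell=0$, and the rule is not strongly consistent. ●

## 6 COMPARISON WITH THE GENERALIZED AKAIKE CRITERION

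Let $M$ be redundant and suppose that $\sigma^2=\bar V(\theta^*)>0$. From (3.3) and (3.4), wp 1,

$$N\big[\mathrm{GAIC}(M_0)-\mathrm{GAIC}(M)\big]=(1+o(1))\frac\kappa{\sigma^2}N^{2H-1}\big[S(N)+o(1)\big]-k_Nd. \tag{6.1}$$

For $H=1/2$, the law of the iterated logarithm gives $\limsup S(N)/\ln\ln N=2$. With $d=1$, the borderline for GAIC is then $2(\kappa/\sigma^2)\ln\ln N$. Unlike that of Corollary 4.2, it depends on the system.

Take the two structures of Remark 2.2, and use the same $k_N$ in both rules. For $H=1/2$, the ratio $\kappa/\sigma^2$ is the long-run variance of $y$ divided by its variance.

1. Let $y$ be Gaussian white noise and $k_N=\lceil2.5\ln\ln N\rceil$. Then GAIC is strongly consistent, but cross-validation is not.
2. Let $y$ be a Gaussian first-order autoregression with pole $1/2$, so that $\kappa/\sigma^2=3$. With $k_N=\lceil3\ln\ln N\rceil$, cross-validation is strongly consistent, but GAIC is not.
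3. Let $y$ be fractional Gaussian noise with $H>1/2$. By (6.1), GAIC overfits with probability tending to one for every sequence (2.1). Cross-validation with $\lceil\ln N\rceil$ blocks is strongly consistent.

So strong consistency of either rule does not imply that of the other. The first example shows that they can differ even when the residuals are white. The reason can be read from (4.3). For $r=1$, the main contribution to the probability of overfitting comes from samples in which the random penalty $T$ is about half its mean.

## 7 CONCLUDING REMARKS

Under A1–A4 and (2.1), the number of blocks needed for strong consistency is now known exactly for $H=1/2$, and to first order for other $H$. The answer is the same for $C_{II}$ and $C_2$. With one superfluous parameter and short memory, the random penalty raises the Hannan–Quinn constant by the factor $1/\ln2$. In return, that constant no longer depends on the system, and $\lceil\ln N\rceil$ blocks suffice for every Hurst index. In this respect the results confirm the expectation of Stoica et al. (1985) about slower rates of convergence.

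We have not treated the boundary case $\ell=2$ of Theorem 5.1, ties between non-nested structures, or redundant structures with pole-zero cancellations, which violate A1. The results are asymptotic and do not prescribe $k$ for a given finite record.
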